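# Confidence Balls for Reinforcement Learning in RKHS: A Counterexample and a Short Proof of the Corrected Regret Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimistic reinforcement learning (RL) plans with the most favorable model in a confidence ball. For transition models embedded in a reproducing kernel Hilbert space (RKHS), the algorithm RKHS-RL has been claimed to achieve regret $\tilde{\mathcal O}(H\sqrt T)$, where $H$ is the horizon and $T$ is the number of steps. We show that this theorem is false as stated: on an explicit Markov decision process (MDP) satisfying all its assumptions, the regret is $\Omega(T^{2/3})$. We then give a short, self-contained proof of the claimed bound, for the same class of MDPs, after three changes to the algorithm. Examples show that none of the three changes can simply be dropped. The proof uses an eigenvalue count, one Gaussian integral and one telescoping determinant.

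## 1 INTRODUCTION

An RL agent must learn its environment while collecting reward in it. When states and actions are continuous, it needs a model that carries information from visited state-action pairs to unvisited ones. Kernels provide such models.

The paper *Exploring the State and Action Space in Reinforcement Learning with Infinite-Dimensional Confidence Balls* (Anonymous), which we call the source, represents the transition law by an unknown element of a tensor-product RKHS. Its algorithm, RKHS-RL, estimates this element by ridge regression and plans optimistically over a ball around the estimate. Its main theorem asserts regret $\tilde{\mathcal O}(H\sqrt T)$.

Our aim is a simpler proof of that theorem. **We do not prove it as printed, because it is false.** We prove the same bound, under the same assumptions on the MDP and the kernels, for a corrected algorithm. The counterexample uses only the definitions in the source's main text. Its appendices were not available to us, and we use none of its lemmas.

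**Contributions.**

- **Model:** The source's regularity assumption forces the RKHS to be finite-dimensional, up to null functions. Infinite-dimensional concentration is therefore unnecessary.
- **Method:** We replace the ball by a sublevel set of the ridge objective, fix the regularization parameter at 1, and truncate the value estimates. An example justifies each change.
- **Theory:** The corrected algorithm has regret $\mathcal O(H\sqrt T\log T)$, with explicit constants (Theorem 1). The original can have regret $\Omega(T^{2/3})$ (Theorem 2).

### 1.1 Related Literature

The closest earlier algorithm is MatrixRL (Yang & Wang, 2020), with regret $\tilde{\mathcal O}(H^2d\sqrt T)$ for $d$ features. It already has all three design choices that we restore. Chowdhury & Oliveira (2022) analyze a related method based on conditional mean embeddings. Apart from information-gain factors, their leading term is $B_V\sqrt{HT}$, where $B_V$ bounds the RKHS norms of the value estimates. This is $H^{3/2}\sqrt T$ when $B_V$ is of order $H$. Both papers validate their confidence sets by a step-by-step martingale analysis of the estimation error. Kakade et al. (2020) obtain the order $H\sqrt T$ for dynamics with additive Gaussian noise, using a simulation lemma built on a stopping time.

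Our proof needs neither that analysis of the estimation error nor a stopping time, and it quotes no self-normalized concentration theorem. Its tools are known:

- The Gaussian integral is the method of mixtures (Robbins & Siegmund, 1970; Abbasi-Yadkori et al., 2011). We apply it directly to the loss, as do Kirschner et al. (2025) and Clerico et al. (2025).
- The optimistic regret decomposition is standard (Azar et al., 2017), as is absorbing a lower-order term by the trivial bound $\mathrm{Regret}(T)\le T$.
- The determinant argument is the elliptical potential method (Dani et al., 2008), applied once per episode as in Kakade et al. (2020).

Carpentier et al. (2020) show that potentials formed with the *square* of the inverse Gram matrix can have large sums along sequences of short vectors. Our counterexample has a similar mechanism, but the algorithm itself generates the bad sequence. For Sobolev kernels, in a related model with unknown rewards and adversarial initial states, Hu & Simchi-Levi (2026) find a minimax regret exponent strictly above $1/2$.

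## 2 Background and Problem Set-up

Section 2.1 fixes the learning problem, and Section 2.2 restates the source's model.

### 2.1 Problem Formulation

An MDP has states $\mathcal S$, actions $\mathcal A$, an unknown transition density $P$, known rewards $r_h\in[0,1]$, a horizon $H$ and an initial state $s_0$. We write $z=(s,a)$, and denote the optimal value functions by $V_h^*$ and $Q_h^*$.

Stage $h$ of episode $n$ is step $t=t_n+h$, where $t_n=(n-1)H$. At every step the agent plays $z_t=z_{n,h}$ and observes $\tilde s_t=s_{n,h+1}\sim P(\cdot|z_t)$. For $T=NH$,

$$\mathrm{Regret}(T)=\mathbb E\sum_{n=1}^N\Big(V_1^*(s_0)-\sum_{h=1}^Hr_h(z_{n,h})\Big).$$

The spaces $\mathcal S\times\mathcal A$ and $\mathcal S$ carry finite Lebesgue measures, or counting measures in the tabular case. Let $\mu$ be the measure of $\mathcal S$, and let $\|\cdot\|_2$ be the $L^2$ norm. We keep the source's implicit conventions: kernels are measurable, RKHS functions are square-integrable, and maxima over actions are attained by measurable selections.

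### 2.2 MDP Model with Reproducing Kernel Hilbert Space

Let $\mathcal K_1$ and $\mathcal K_2$ be known kernels on $\mathcal S\times\mathcal A$ and $\mathcal S$, with RKHSs $\mathcal H_1$ and $\mathcal H_2$. The space $\mathcal H=\mathcal H_1\otimes\mathcal H_2$ has kernel $\mathcal K=\mathcal K_1\otimes\mathcal K_2$. Put $\Phi_z=\mathcal K_1(\cdot,z)$ and $\Psi_s=\mathcal K_2(\cdot,s)$. The symbol $\tilde\circ$ means integration over a shared variable, so $\mathcal K_2\tilde\circ f=\int\mathcal K_2(\cdot,s)f(s)\,ds$.

Each $M\in\mathcal H$ defines

$$P_M(\cdot|z)=\int_{\mathcal S\times\mathcal A}\Phi_z(x)M(x,\cdot)\,dx\in\mathcal H_2,\qquad P_MV(z)=\int_{\mathcal S}P_M(s|z)V(s)\,ds.$$

By the reproducing property, the source's first assumption reads as follows.

**Assumption 1** (RKHS embedding). *There is a transition core $M^*\in\mathcal H$ with $P=P_{M^*}$.*

## 3 RL Exploration in RKHS

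We describe the original and corrected algorithms in common notation, and then state the bounds.

### 3.1 Estimating the Transition Core

Define $X_z:\mathcal H\to L^2(\mathcal S)$ by $X_zM=\mathcal K_2\tilde\circ P_M(\cdot|z)$. Write $X_t=X_{z_t}$ and $\Psi_t=\Psi_{\tilde s_t}$. Given the history up to $z_t$, the mean of $\Psi_t$ is $X_tM^*$.

The source's estimator $M_n$ minimizes

$$L_n(M)=\sum_{t\le t_n}\|\Psi_t-X_tM\|_2^2+\lambda_n\|M\|_{\mathcal H}^2.$$

Set $G_n=\lambda_nI+\sum_{t\le t_n}X_t^*X_t$ and $\|M\|_{G_n}^2=\langle M,G_nM\rangle_{\mathcal H}$. Completing the square gives

$$L_n(M)=L_n(M_n)+\|M-M_n\|_{G_n}^2.\tag{1}$$

**Remark.** In the source's notation, $X_zM=\Phi_z\tilde\circ(M\circ K)$ and $X_z^*f=\mathcal K\tilde\circ[\Phi_z\otimes(\mathcal K_2\tilde\circ f)]$. Its operator $A_n$ therefore satisfies $G_n=t_nA_n+\lambda_nI$.

### 3.2 Upper Confidence RL in RKHS

The source's ball is

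$$B_n=\{M\in\mathcal H:\|G_n(M-M_n)\|_2\le R_n\},\qquad R_n=t_n\sqrt{\beta_n}.\tag{2}$$

Starting from $V_{n,H+1}=0$, RKHS-RL computes

$$Q_{n,h}(z)=r_h(z)+\max_{M\in B_n}P_MV_{n,h+1}(z),\qquad V_{n,h}(s)=\max_aQ_{n,h}(s,a),\tag{3}$$

and acts greedily. The source's formula for the ball divides by $t_n$, so we allow RKHS-RL any behavior in the first episode.

The corrected ball is a sublevel set of $L_n$:

$$B_n'=\{M\in\mathcal H:\|M-M_n\|_{G_n}^2\le\rho\}.\tag{4}$$

**Algorithm 1: Corrected RKHS-RL.** In each episode $n=1,\dots,N$:

1. Compute $M_n$ and $G_n$ with $\lambda_n=1$.
2. Run (3) with $B_n'$ in place of $B_n$, truncating each $V_{n,h}$ to $[0,H]$ as it is computed.
3. For $h=1,\dots,H$, play $a_{n,h}\in\arg\max_aQ_{n,h}(s_{n,h},a)$.

### 3.3 Regret Bounds

The source makes two further assumptions, with constants $0<c<C$. We may take $C\ge1$.

**Assumption 2** (RKHS regularity). *For all $z$, $s$, $f\in\mathcal H_2$ and $g\in\mathcal H$:*

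1. $\|M^*\|_2^2\le C$, $\ \|\mathcal K_1\|_2\le C$, $\ \|\mathcal K_2\|_2\le C$;
2. $c\le\|\Phi_z\|_2\le C$, $\ \|\Psi_s\|_2\le C$;
3. $c\|f\|_2\le\|\mathcal K_2\tilde\circ f\|_2\le C\|f\|_2$;
4. $c\|g\|_2\le\|\mathcal K\tilde\circ g\|_2$, $\ c\|g\|_2\le\|g\tilde\circ\mathcal K_2\|_2\le C\|g\|_2$.

**Assumption 3** (regularization). *For $n\ge2$, $\ 0<\lambda_n\le CH\sqrt{n\ln n}$.*

The source's main theorem claims that, under Assumptions 1–3, RKHS-RL with $\beta_n=\tilde{\mathcal O}(1/(nH))$ has regret $\tilde{\mathcal O}(H\sqrt T)$. Section 4 refutes this claim. Here is the corrected statement.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and set*

$$\Gamma=\frac{C^4}{c^2}\ln(1+C^6T),\qquad \rho=\frac Cc+C^2(\Gamma+2\ln N),\qquad b=\frac{2\sqrt{\mu\rho}}{c}.$$

*Then Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le H+(1+b)H\sqrt{2\Gamma T}=\tilde{\mathcal O}(H\sqrt T).$$

**Remark.** The radius has the order proposed in the source. With $\Delta=M-M_n$ and $n\ge2$, condition (4) reads

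$$\langle\Delta,(A_n+\lambda_n/t_n)\Delta\rangle_{\mathcal H}\le\rho/t_n=\tilde{\mathcal O}(1/(nH)).$$

The choice $\lambda_n=1$ satisfies Assumption 3 and places no restriction on the MDP. The hidden constant depends only on $c$, $C$ and $\mu$. These constants do bound the dimension, however, so Assumption 2 excludes Sobolev kernels (Lemma 1).

**Proof sketch.** (a) A Hilbert–Schmidt operator has finitely many eigenvalues of size at least $c$, so $\mathcal H$ is finite-dimensional. (b) Integrating the exponentiated loss over $\mathcal H$ shows that $B_n'$ contains $M^*$ with high probability. (c) Optimism then charges each episode's regret to the growth of $\det G_n$. Appendix A gives the complete proof.

### 3.4 RKHS-RL in the Tabular Case

Let $\mathcal S$ and $\mathcal A$ be finite, and let both kernels be Kronecker deltas. Assumptions 1 and 2 hold with $c=1$ and $C=\max\{2,|\mathcal S||\mathcal A|\}$. In this case the source's ball can be kept.

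**Proposition 1.** *In the tabular case, Algorithm 1 with $B_n$ in place of $B_n'$ and $\beta_n=2\rho/t_n$ has regret $\tilde{\mathcal O}(H\sqrt T)$. The hidden constant depends on $|\mathcal S|$ and $|\mathcal A|$.*

Truncation is needed even here.

**Proposition 2.** *There is a tabular MDP with two states and two actions with the following property. Take $\lambda_n=1$, omit truncation, and use either $B_n$ with $R_n\ge4$ or $B_n'$ with $\rho\ge16$. For all large even $H$ and $N=H^2$, the regret is at least $(T-H)/2$, whereas $H\sqrt T=T^{5/6}$.*

Both proofs are in Appendix C.

## 4 Counterexample

**Set-up.** Take $H=2$, $\mathcal S=[0,1]$ and $\mathcal A=[-\frac12,\frac12]$. Label an action $a$ by $y=\sqrt{12}\,a-1$, and put $\phi(y)=(1,1+y)^\top$. Define

$$\mathcal K_1(z,z')=\phi(y)^\top\phi(y'),\qquad\mathcal K_2\equiv1,\qquad P\equiv1,\qquad r_h(z)=1-y^2/8.$$

The rewards lie in $[0,1]$ because $(1+\sqrt3)^2<8$. The optimal action is always $y=0$.

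The coordinates of $\phi$ are orthonormal in $L^2$, so each integral operator in Assumption 2 acts as the identity on the relevant RKHS. Moreover, $M^*\equiv1$, $\|\mathcal K_1\|_2=\sqrt2$, $\|\mathcal K_2\|_2=\|\Psi_s\|_2=1$ and $1\le\|\Phi_z\|_2\le2$. Hence Assumptions 1 and 2 hold with $c=1$ and $C=2$.

**Theorem 2.** *Fix $\kappa>0$ and let Assumption 3 hold. On this MDP, act greedily according to (3), with or without truncation, in either of the following ways:*

- *(a) with the ball $B_n$, where $\lambda_n+R_n\ge\kappa\sqrt n$ for $2\le n\le N$;*
- *(b) with the ball $B_n'$ of any radius, where $\lambda_n\ge\kappa\sqrt n$ for $2\le n\le N$.*

*The parameters may depend on $N$. For all sufficiently large $N$,*

$$\mathrm{Regret}(2N)\ge(\kappa N)^{2/3}/72.$$

**Remark.** Part (a) refutes the source's theorem in two ways.

- For $\lambda_n=\sqrt n/160$, the admissible choice in the source's simulation, the claimed bound fails for **every** sequence $\beta_n$.
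- For **every** admissible $\lambda_n$, it fails whenever $\beta_n$ is at least a positive constant times $1/(nH)$.

The MDP is fixed, so allowing instance-dependent constants does not help.

The examples also separate our three changes. Part (a) with $\lambda_n=1$ rules out keeping the original ball at its proposed scale. Part (b) rules out allowing the whole range of Assumption 3. Proposition 2 rules out omitting truncation.

**Proof sketch.** If the regret is small, the past actions cluster near $y=0$ and reveal little about the slope in $y$. The ridge bias and the bonus then give a gain linear in $y$, which outweighs the quadratic loss of reward. Appendix B gives the complete proof.

## 5 Summary

The $\tilde{\mathcal O}(H\sqrt T)$ bound claimed for RKHS-RL fails for the algorithm as defined. It holds for the same MDPs with the usual least-squares ellipsoid, constant regularization and truncated values. The proof is elementary because the regularity assumption bounds the dimension. We have not determined the exact worst-case regret of the original algorithm.

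## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Exploring the state and action space in reinforcement learning with infinite-dimensional confidence balls. Manuscript under double-blind review.

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

A. Carpentier, C. Vernade, and Y. Abbasi-Yadkori. The elliptical potential lemma revisited. arXiv:2010.10182, 2020.

S. R. Chowdhury and R. Oliveira. Value function approximations via kernel embeddings for no-regret reinforcement learning. arXiv:2011.07881, version of 2022.

E. Clerico, H. Flynn, W. Kotłowski, and G. Neu. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555, 2025.

V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

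W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun. Information theoretic regret bounds for online nonlinear control. arXiv:2006.12466, 2020.

J. Kirschner, A. Krause, M. Meziu, and M. Mutný. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 41:1410–1429, 1970.

L. F. Yang and M. Wang. Reinforcement learning in feature space: Matrix bandit, kernels, and regret bound. *ICML*, 2020.

## A Proof of Theorem 1

Throughout this appendix, $\lambda_n=1$. We use Hoeffding's lemma (Hoeffding, 1963): if $|Y|\le a$, then $\mathbb Ee^{\sigma(Y-\mathbb EY)}\le e^{\sigma^2a^2/2}$ for every real $\sigma$.

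### A.1 The Dimension Is Finite

**Lemma 1.** *We may assume that $\dim\mathcal H\le C^4/c^2$ and $\|M^*\|_{\mathcal H}^2\le C/c$. Moreover, $\det G_n\le e^\Gamma$ for all $n\le N+1$.*

*Proof.* The inclusion $J:\mathcal H\to L^2$ is bounded by the closed graph theorem, and the reproducing property gives $J^*g=\mathcal K\tilde\circ g$. Thus $JJ^*$ is the integral operator of $\mathcal K$, and its squared eigenvalues sum to $\|\mathcal K\|_2^2\le C^4$.

An eigenfunction with nonzero eigenvalue lies in the range of $J$, so that eigenvalue is at least $c$ by Assumption 2(4). Hence $J$ has rank at most $C^4/c^2$, and its nonzero singular values lie in $[\sqrt c,C]$.

Functions in $\ker J$ vanish almost everywhere, so they contribute nothing to $X_zM$ or $P_MV$. Replacing $\mathcal H$ by $(\ker J)^\perp$, and $M^*$ by its projection, therefore changes neither the MDP nor the $Q$-functions. After this replacement,

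$$\sqrt c\,\|M\|_{\mathcal H}\le\|M\|_2\le C\|M\|_{\mathcal H},$$

which gives the bound on $M^*$. By Cauchy–Schwarz,

$$\|X_zM\|_2\le\|\mathcal K_2\|_2\|\Phi_z\|_2\|M\|_2\le C^3\|M\|_{\mathcal H}.$$

So every eigenvalue of $G_n$ is at most $1+C^6T$. ∎

### A.2 The Ball Contains the Core

**Lemma 2.** *For each $n\le N$, $\ \mathbb P(M^*\notin B_n')\le1/N$.*

*Proof.* Let $\eta=1/(2C^2)$ and fix $M\in\mathcal H$. With $f_t=X_t(M-M^*)$,

$$\|\Psi_t-X_tM^*\|_2^2-\|\Psi_t-X_tM\|_2^2=2\langle\Psi_t-X_tM^*,f_t\rangle-\|f_t\|_2^2=:Z_t.$$

Given the history up to $z_t$, the variable $\langle\Psi_t,f_t\rangle$ has mean $\langle X_tM^*,f_t\rangle$ and absolute value at most $C\|f_t\|_2$. By Hoeffding's lemma, the conditional mean of $e^{\eta Z_t}$ is at most $e^{(2\eta^2C^2-\eta)\|f_t\|_2^2}=1$. Conditioning successively over $t\le t_n$ gives

$$\mathbb E\,e^{\eta(L_n(M^*)-L_n(M))}\le e^{\eta\|M^*\|_{\mathcal H}^2}\,e^{-\eta\|M\|_{\mathcal H}^2}.\tag{5}$$

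Put $W=\|M^*-M_n\|_{G_n}^2$. By (1), $L_n(M^*)-L_n(M)=W-\|M-M_n\|_{G_n}^2$. Integrate (5) over $M$ in the Euclidean space $\mathcal H$, using Tonelli's theorem. Both integrals are Gaussian, and cancelling their common constant leaves

$$\mathbb E\big[e^{\eta W}(\det G_n)^{-1/2}\big]\le e^{\eta\|M^*\|_{\mathcal H}^2}.$$

Lemma 1 now gives $\mathbb Ee^{\eta W}\le e^{\eta C/c+\Gamma/2}=e^{\eta\rho}/N$. By Markov's inequality, $\mathbb P(W>\rho)\le1/N$. ∎

### A.3 Summing the Regret

Call episode $n$ *good* if $M^*\in B_n'$. This is determined before the episode starts. By Lemma 2, the other episodes contribute at most $H$ to the regret.

**One episode.** In a good episode, $V_{n,h}\ge V_h^*$ by backward induction. Indeed, the inductive hypothesis gives $Q_{n,h}\ge r_h+PV_{n,h+1}\ge Q_h^*\ge0$, and truncation preserves the conclusion because $V_h^*\le H$. Define

$$\delta_{n,h}=V_{n,h}(s_{n,h})-r_h(z_{n,h})-PV_{n,h+1}(z_{n,h}).$$

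The conditional mean of $V_{n,h+1}(s_{n,h+1})$ is $PV_{n,h+1}(z_{n,h})$. Given the earlier episodes, $\sum_h\delta_{n,h}$ therefore has the same mean as $V_{n,1}(s_0)-\sum_hr_h(z_{n,h})$. Hence

$$\mathrm{Regret}(T)\le H+\mathbb E\sum_{n\text{ good}}\sum_{h=1}^H\delta_{n,h}.\tag{6}$$

Truncation gives $\delta_{n,h}\le H$. In a good episode we also have $V_{n,h}(s_{n,h})\le Q_{n,h}(z_{n,h})$. Since $\|V_{n,h+1}\|_2\le H\sqrt\mu$, Cauchy–Schwarz and Assumption 2(3) give

$$\delta_{n,h}\le\max_{M\in B_n'}P_{M-M^*}V_{n,h+1}(z_{n,h})\le\frac{H\sqrt\mu}{c}\max_{M\in B_n'}\|X_{n,h}(M-M^*)\|_2.\tag{7}$$

Let $w_{n,h}$ be the Hilbert–Schmidt norm of $X_{n,h}G_n^{-1/2}$. Every $M\in B_n'$ satisfies $\|M-M^*\|_{G_n}\le2\sqrt\rho$, so $\delta_{n,h}\le bHw_{n,h}$.

Put $x_n=\sum_hw_{n,h}^2$ and $\bar x_n=\min\{1,x_n\}$. Applying Cauchy–Schwarz, and then separating the cases $x_n\ge1$ and $x_n<1$, we obtain

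$$\sum_h\delta_{n,h}\le\min\{H^2,\ bH\sqrt{Hx_n}\}\le H^2\bar x_n+bH\sqrt{H\bar x_n}.\tag{8}$$

**All episodes.** The operator $U_n=G_n^{-1/2}(G_{n+1}-G_n)G_n^{-1/2}$ is positive semidefinite and has trace $x_n$. Thus

$$\det G_{n+1}/\det G_n=\det(I+U_n)\ge1+x_n.$$

Since $G_1=I$ and $\min\{1,x\}\le2\ln(1+x)$ for $x\ge0$,

$$\sum_{n=1}^N\bar x_n\le2\ln\det G_{N+1}\le2\Gamma.\tag{9}$$

Combining (6), (8) and (9) with Cauchy–Schwarz yields

$$\mathrm{Regret}(T)\le H+2H^2\Gamma+bH\sqrt{2\Gamma T}.$$

The regret is also at most $T$. We may therefore replace the middle term by $\min\{T,2H^2\Gamma\}\le H\sqrt{2\Gamma T}$, which proves Theorem 1. ∎

## B Proof of Theorem 2

**The algorithm on this MDP.** Identify $M=\theta^\top\phi$ with $\theta\in\mathbb R^2$. Both $\|M\|_{\mathcal H}$ and $\|M\|_2$ equal the Euclidean norm $|\theta|$. Both $P_M(\cdot|z)$ and $X_zM$ equal the constant $\phi(y)^\top\theta$. The core is $\theta^*=(1,0)^\top$, and every observation is $\Psi_t\equiv1$. Hence

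$$G_n=\lambda_nI+\sum_{t\le t_n}\phi(y_t)\phi(y_t)^\top,\qquad M_n=\theta^*-\lambda_nG_n^{-1}\theta^*.$$

For $n\ge2$, the second action of the episode is $y=0$, and $V_{n,2}\equiv1$, with or without truncation. The first action maximizes

$$Q(y)=2-y^2/8-\lambda_n\theta^{*\top}G_n^{-1}\phi(y)+F(y),\tag{10}$$

where the bonus is

$$F(y)=R_n|G_n^{-1}\phi(y)|\ \text{ in case (a)},\qquad F(y)=\sqrt{\rho\,\phi(y)^\top G_n^{-1}\phi(y)}\ \text{ in case (b)}.$$

The regret of a run is $\frac18\sum_{t\le2N}y_t^2$. Set $\varepsilon=\frac13\kappa^{1/3}N^{-1/6}$, so that $N\varepsilon^2/8=(\kappa N)^{2/3}/72$. Suppose, for a contradiction, that some run has $\sum_{t\le2N}y_t^2\le N\varepsilon^2$.

**A late episode with a small action.** At least $N/4$ episodes have $n\ge N/2+1$. In one of them, the first action $\bar y$ satisfies $|\bar y|\le2\varepsilon$. Fix this $n$, and write

$$\lambda=\lambda_n,\qquad\tau=t_n\in[N,2N],\qquad u=\sum_{t\le\tau}y_t,\qquad m=\sum_{t\le\tau}y_t^2\le N\varepsilon^2.$$

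At most $n\le N$ of these $y_t$ are nonzero, so $|u|\le\sqrt{Nm}\le N\varepsilon$. Inverting

$$G_n=\begin{pmatrix}\lambda+\tau&\tau+u\\ \tau+u&\lambda+\tau+2u+m\end{pmatrix}$$

gives $G_n^{-1}\phi(y)=(p+yq)/D$, where

$$p=\begin{pmatrix}\lambda+u+m\\ \lambda-u\end{pmatrix},\qquad q=\begin{pmatrix}-(\tau+u)\\ \lambda+\tau\end{pmatrix},\qquad D=\lambda^2+\lambda(2\tau+2u+m)+\tau m-u^2.$$

As $N\to\infty$, we have $\varepsilon\to0$, and Assumption 3 gives $\lambda=\mathcal O(\sqrt{N\ln N})=o(N\varepsilon^2)$. So for large $N$, uniformly over the admissible parameters,

$$|p|\le2N\varepsilon,\qquad|q|\ge N,\qquad\tau+u\ge N/2,\qquad0<D\le3N^2\varepsilon^2.$$

**An action with a larger index.** For large $N$, the action $y=7\varepsilon$ is available. Moving from $\bar y$ to $7\varepsilon$ lowers the reward by at most $49\varepsilon^2/8$. It raises the third term of (10) by

$$\frac{\lambda(\tau+u)(7\varepsilon-\bar y)}{D}\ge\frac{\lambda}{3N\varepsilon}.$$

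In case (a), the triangle inequality gives

$$F(7\varepsilon)-F(\bar y)\ge\frac{R_n(5\varepsilon|q|-2|p|)}{D}\ge\frac{R_n}{3N\varepsilon}.$$

In case (b),

$$D\,\phi(y)^\top G_n^{-1}\phi(y)=(\lambda+\tau)y^2+2(\lambda-u)y+2\lambda+m.$$

For large $N$, the vertex of this parabola lies in $[-2\varepsilon,2\varepsilon]$. It is closer to $\bar y$ than to $7\varepsilon$, so $F(7\varepsilon)\ge F(\bar y)$.

In both cases, using $n\ge N/2$ and $\kappa=27\sqrt N\varepsilon^3$,

$$Q(7\varepsilon)-Q(\bar y)\ge\frac{\kappa\sqrt{N/2}}{3N\varepsilon}-\frac{49}{8}\varepsilon^2=\Big(\frac9{\sqrt2}-\frac{49}8\Big)\varepsilon^2>0.$$

This contradicts the fact that $\bar y$ maximizes $Q$. ∎

## C Proofs for the Tabular Case

Here $M$ is a matrix with the Frobenius norm, and $X_zM$ is its row $z$. Let $k_n(z)$ count the visits to $z$ before episode $n$. Since $\lambda_n=1$, the operator $G_n$ multiplies row $z$ by $1+k_n(z)$.

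*Proof of Proposition 1.* The first episode costs at most $H$. For $n\ge2$ we have $G_n\preceq2t_nI$ and $R_n^2=2t_n\rho$, so $B_n'\subseteq B_n$. Thus $M^*\in B_n$ in every good episode, and the derivations of (6) and (7) apply with $B_n$.

Since $\mu=|\mathcal S|$ and $w_{n,h}^2=|\mathcal S|/(1+k_n(z_{n,h}))$,

$$\delta_{n,h}\le\frac{2H\sqrt{|\mathcal S|}\,R_n}{1+k_n(z_{n,h})}\le2H\sqrt{2\rho T}\,w_{n,h}^2.$$

Together with $\delta_{n,h}\le H$, this gives $\sum_h\delta_{n,h}\le(H^2+2H\sqrt{2\rho T})\bar x_n$. By (9) and the last step of Appendix A,

$$\mathrm{Regret}(T)\le2H+H\sqrt{2\Gamma T}+4\Gamma H\sqrt{2\rho T}.\qquad∎$$

*Proof of Proposition 2.* Let $\mathcal S=\mathcal A=\{0,1\}$, $s_0=0$ and $r_h(s,a)=a$. Every transition goes to state 0. The regret is the number of plays of action 0.

For $n\ge2$, write $k=k_n(s,a)$ and $V=V_{n,h+1}$. Then

$$Q_{n,h}(s,a)=a+\frac{k}{k+1}V(0)+\frac{R\|V\|_2}{(k+1)^\alpha},$$

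where $(R,\alpha)=(R_n,1)$ for $B_n$ and $(R,\alpha)=(\sqrt\rho,\frac12)$ for $B_n'$. State 1 is never visited and $R\ge4$. Backward induction therefore gives $V_{n,h}(1)\ge4^{H-h}$.

Write $k_a=k_n(0,a)$ and suppose that $k_0<k_1$. Then

$$g:=\frac1{k_0+1}-\frac1{k_1+1}\ge\frac1{T^2}=H^{-6},\qquad\frac1{(k_0+1)^\alpha}-\frac1{(k_1+1)^\alpha}\ge\frac g2.$$

For $h\le H/2$ and large $H$, it follows that

$$Q_{n,h}(0,0)-Q_{n,h}(0,1)\ge-1-gV(0)+2g\|V\|_2\ge-1+4^{H/2-1}H^{-6}>0.$$

So an episode $n\ge2$ that starts with $k_0<k_1$ plays action 0 at least $H/2$ times. One that starts with $k_0\ge k_1$ already has $k_0\ge(n-1)H/2$. By induction, action 0 is played at least $(n-1)H/2$ times in the first $n$ episodes. Taking $n=N$ proves the claim. ∎
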